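\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Which Directions Does a Treatment Move?\\ Low-Rank Causal Effects on Unstructured Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A treatment may change a few attributes of a text or an image and leave the rest alone. The maximally contrasting feature detects such a change, but it also loads on attributes that the treatment never touches. We study the \emph{effect subspace}, the span of the unobserved unit-level differences $Y(1)-Y(0)$ of a $d$-dimensional embedding, when its dimension is at most $r$. We assume no parametric model and no independence between changed and unchanged attributes. Under unconfoundedness, overlap, exponential tails, and a no-cancellation condition, its identified set has dimension at most $r(r-1)/2$, whatever $d$ is. Gaussian outcomes attain this bound. All candidates whose directions are visible in the first $m$ moments lie in the span of at most $m\binom{r+m-1}{r}$ explicit causal contrasts, and the order $r^{m-1}$ is optimal. Given $N$ observations in the unit ball and a known propensity score, a polynomial-time algorithm erases $O(r\log^2(rN))$ directions, after which every unit-norm feature in an exponential-kernel class has contrast $O_p(N^{-1/2})$. Doing so with $O(r)$ directions would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. If the effects also satisfy a heterogeneity condition, the subspace is point identified and the algorithm recovers it at the rate $N^{-1/2}$.
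\end{abstract}

\section{Introduction}

When an outcome is a number, causal inference asks how much the treatment changes it. When the outcome is a document or an image, there is an earlier question: what about it does the treatment change?

We borrow the running example of \citet{ww}. A hospital adopts an AI tool for drafting clinical notes. For each visit, $Y(1)\in\R^d$ is the embedding of the note written with the tool, and $Y(0)$ is the embedding of the note written without it. The tool may alter a handful of attributes, such as formality and length. The size and sign of each change may vary across visits, and the altered attributes may depend strongly on the medical content. The hospital wants to know which attributes the tool moves and which it leaves intact. It sees one note per visit.

\textbf{Why the largest contrast is not enough.}
\citet{ww} learn the \emph{maximally contrasting feature} (MCF), a bounded score $g$ that maximizes
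\[
\theta(g)=\E[g\{Y(1)\}-g\{Y(0)\}].
\]
As they point out, this score mixes changed attributes with their correlates. Suppose formality and politeness are standardized Gaussian variables with correlation $\rho$, and the tool adds a constant to formality only. Their calculation shows that the MCF thresholds a linear score with weights proportional to $(1,-\rho)$. Politeness can receive almost as much weight as formality, although no note becomes more or less polite. The difference in mean embeddings handles this example, but it supplies only one direction, and none when changes of opposite sign cancel.

\textbf{The effect subspace.}
Attributes are often modeled as directions in an embedding \citep{park}. We therefore ask for the smallest linear subspace $V^\star$ such that
\[
Y(1)-Y(0)\in V^\star\quad\text{almost surely}.
\]
A linear score $\ip{u}{Y}$ is unchanged for almost every unit exactly when $u\perp V^\star$. With both notes from each visit, principal components of their differences would give $V^\star$. Even a randomized experiment, however, reveals the two potential-outcome laws without their pairing.

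\textbf{What two laws reveal.}
An $r$-dimensional subspace of $\R^d$ has $r(d-r)$ free parameters. We show that two light-tailed laws leave at most $r(r-1)/2$ of them free, provided that no direction of the effect cancels out in distribution. For three attributes in a $768$-dimensional embedding, at most $3$ of $2{,}295$ parameters remain. The bound holds for every such pair of laws, with no genericity assumption.

\textbf{Contributions.} We assume unconfoundedness, overlap, exponential tails, and $\dim V^\star\le r$, and we prove four main results.
\begin{enumerate}
\item Under no cancellation, the identified set of $V^\star$ has dimension at most $r(r-1)/2$. The bound is sharp (Theorem~\ref{thm:dim}).
\item All candidates that are visible in the first $m$ moments lie in one subspace of dimension $O_m(r^{m-1})$, and this order is sharp. The subspace has a closed form. With a known propensity score, its sample version covers these candidates at a pointwise root-$N$ rate (Theorem~\ref{thm:span}).
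\item For bounded outcomes and a known propensity score, repeatedly fitting a kernel MCF and erasing one direction reduces its contrast to the root-$N$ noise level in $O(r\log^2(rN))$ rounds (Theorem~\ref{thm:erase}). No polynomial-time method manages with $O(r)$ directions unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition~\ref{prop:hard}).
\item In the same setting, sufficiently heterogeneous effects point identify $V^\star$, and a polynomial-time estimator attains the root-$N$ rate. Its error bound involves $d$ only through the heterogeneity margin (Theorem~\ref{thm:recover}).
\end{enumerate}

\subsection{Related work}

Four lines of work are closest to ours.

\textbf{Unstructured and high-dimensional outcomes.}
Codebooks \citep{egami} and the MCF \citep{ww} turn an outcome into a few scores and estimate average effects on them. Our target concerns unit-level changes. \citet{wzg} use signal subspaces to obtain transport bounds for high-dimensional potential outcomes. \citet{braun} study when covariate heterogeneity identifies a counterfactual map. We do not assume that $Y(1)$ is a function of $Y(0)$.

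\textbf{Changed and unchanged components.}
Response envelopes \citep{cook} and the spiked transport model \citep{nwr} confine a difference between distributions to a subspace. Both require the remaining component to be uncorrelated with, or independent of, the changed one. Work on content and style allows nonlinear mixing, which we do not. It relies on paired data \citep{vk}, statistical independence \citep{sf}, or differential independence \citep{tim}.

Our closest predecessor is stationary subspace analysis \citep{ssa}, which seeks a projection under which several laws agree. \citet{kiraly} recast that task as finding a linear space in the zero set of cumulant differences. We use their reformulation; see also \citet{cfr}. Their guarantees concern generic cumulants and sufficiently many distributions. We treat two distributions with arbitrary cumulants.

\textbf{Linear spaces in hypersurfaces.}
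The slice rank of a form is the least codimension of a linear space on which it vanishes. For degree $m$ and slice rank $r$, \citet{kp} conjectured that the intersection of all such spaces of codimension $r$ has codimension bounded in terms of $r$ and $m$. They proved this for $m\le3$ or $r\le2$. \citet{pw} obtained a quadratic bound for cubics, with a better constant than ours, and \citet{karam} proved related boundedness results for tensors. We know of no earlier bound of order $r^{m-1}$ in general degree. The analogue for hypergraph covers is due to \citet{glt}. Our lower-bound example adapts a standard construction from that subject, whose cubic case appears in the slice-rank literature. Two further ingredients are borrowed: gradients of vanishing polynomials serve as normal vectors in generalized PCA \citep{vidal}, and random probes recover the range of a matrix \citep{hmt}.

\textbf{Concept erasure.}
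Iterative nullspace projection \citep{inlp} and LEACE \citep{leace} erase directions until linear classifiers cannot separate two groups. Our algorithm uses the iterative scheme of the former with a characteristic kernel \citep{gretton}. Its analysis follows the pattern of greedy set cover \citep{johnson}.

\subsection{Organization of the paper}
Section~\ref{sec:setup} defines the causal query, and Section~\ref{sec:id} bounds its identified set. Section~\ref{sec:het} gives a condition for point identification, and Section~\ref{sec:est} develops the estimator. Section~\ref{sec:disc} discusses limitations. All proofs appear in the supplement.

\section{Causal inference on the effect subspace}

\subsection{Setup and the causal query}\label{sec:setup}

\textbf{Data.}
The sample consists of $N$ independent copies of $(X,A,Y)$, with covariates $X$, a treatment $A\in\{0,1\}$, and a represented outcome $Y\in\R^d$. Let $e_0(x)=\mathbb P(A=1\mid X=x)$. Two assumptions are in force throughout.

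\begin{assumption}[Unconfounded assignment]\label{a:causal}
We have $Y=Y(A)$, the pair $\{Y(0),Y(1)\}$ is independent of $A$ given $X$, and $\eta\le e_0(X)\le1-\eta$ for some $\eta>0$.
\end{assumption}

\begin{assumption}[Exponential tails]\label{a:tails}
For some $c>0$, $\E\exp\{c\|Y(a)\|\}<\infty$ for $a=0,1$.
\end{assumption}

Assumption~\ref{a:causal} identifies both potential-outcome laws. It thus identifies $\theta(g)$ for every integrable $g$, which we allow to be vector valued. Given a propensity estimate $\hat e$, the inverse-propensity-weighted estimator is
\[
\hat\theta(g)=\sum_{i=1}^N\omega_i\,g(Y_i),\qquad
\omega_i=\frac1N\left\{\frac{A_i}{\hat e(X_i)}-\frac{1-A_i}{1-\hat e(X_i)}\right\}.
\]

\textbf{The causal query.}
Write $\Delta=Y(1)-Y(0)$. The \emph{effect subspace} $V^\star$ is the smallest linear subspace that contains $\Delta$ almost surely, and $r^\star=\dim V^\star$. For a subspace $V$, let $P_V$ and $Q_V=I-P_V$ be the orthogonal projections onto $V$ and $V^\perp$. Applying $Q_V$ \emph{erases} $V$. The vector $Q_{V^\star}Y(0)=Q_{V^\star}Y(1)$ is the content that the treatment preserves.

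Call $V$ \emph{compatible} if $Q_VY(1)$ and $Q_VY(0)$ have the same law. A compatible $V$ is \emph{minimal} if none of its proper subspaces is compatible. For $r\ge1$, let $\I_r$ be the set of minimal compatible subspaces of dimension at most $r$.

\begin{assumption}[Low rank and no cancellation]\label{a:min}
The effect subspace has dimension at most $r$ and is minimal.
\end{assumption}

Minimality excludes a direction in which units change but the changes leave no trace in the outcome laws. Some such condition is needed, since a treatment that only shuffles outcomes among units cannot be detected. Without minimality, $V^\star$ still contains a member of $\I_r$.

\subsection{Causal identification of the effect subspace}\label{sec:id}

Define the \emph{moment contrasts}
\[
p_k(u)=\E\ip{u}{Y(1)}^k-\E\ip{u}{Y(0)}^k,\qquad k\ge1.
\]
Each is an identified homogeneous polynomial in $u\in\R^d$.

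\begin{proposition}[The identified set]\label{prop:set}
The following are equivalent: (i) $V$ is compatible; (ii) some coupling of the two potential-outcome laws has $\Delta\in V$ almost surely; (iii) every $p_k$ vanishes on $V^\perp$. Under Assumption~\ref{a:min}, the values of $V^\star$ consistent with the two laws are exactly the members of $\I_r$.
\end{proposition}

Appendix~\ref{app:set} gives the proof. To measure the size of $\I_r$, identify each subspace with its projection matrix. A semialgebraic set, one described by finitely many polynomial equations and inequalities, is a finite union of manifolds. Its dimension is the largest of theirs.

\begin{theorem}[Dimension of the identified set]\label{thm:dim}
For any two laws on $\R^d$ satisfying Assumption~\ref{a:tails}, the set $\I_r$ is semialgebraic and
\[
\dim\I_r\le\frac{r(r-1)}2 .
\]
For every $r\ge1$ and $d\ge2r$, equality holds for some pair of Gaussian laws.
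\end{theorem}

Appendix~\ref{app:dim} gives the proof. The idea is that $V^\perp$ meets a fixed $(r+1)$-dimensional space in a line. That line satisfies a polynomial equation, so it has at most $r-1$ free parameters, and a gradient along it reveals one direction of $V$. Repeating the argument costs $(r-1)+(r-2)+\dots+0$ parameters. In the extremal example, the candidates are indexed by the $r\times r$ orthogonal matrices.

\begin{remark}\label{rem:mean}
Every compatible subspace contains the average effect $\E\Delta$. If $\E\Delta\ne0$, the bound improves to $(r-1)(r-2)/2$. In particular, $\I_2$ is then finite.
\end{remark}

\textbf{One subspace that holds all candidates.}
A family with few parameters could still wind through all $d$ dimensions. The next result limits how far it can spread. A compatible $V$ is \emph{visible at order $m$} if, for every proper subspace $V'\subset V$, one of $p_1,\dots,p_m$ fails to vanish on $V'^\perp$. Let $\I_{r,m}$ collect the members of $\I_r$ that are visible at order $m$. By Hilbert's basis theorem, $\I_{r,m}=\I_r$ for all large $m$, where the threshold depends on the two laws.

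Draw standard Gaussian \emph{probes} $\xi_1,\dots,\xi_r,\zeta_1,\dots,\zeta_r\in\R^d$, independently of each other and of the data. Let $\mathcal H$ be the set of vector-valued features
\begin{equation}\label{eq:probe}
h(y)=y\,\ip{\zeta_j}{y}^{\ell}\prod_{i=1}^r\ip{\xi_i}{y}^{\alpha_i},
\qquad 1\le j\le r,\quad \ell+\sum_i\alpha_i\le m-1,
\end{equation}
with nonnegative integer exponents. Define the \emph{probe span} and its estimate by
\[
\mathcal E=\spn\{\theta(h):h\in\mathcal H\},\qquad
\hat{\mathcal E}=\spn\{\hat\theta(h):h\in\mathcal H\}.
\]

\begin{theorem}[The probe span]\label{thm:span}
Fix $r,m\ge1$ and a data law satisfying Assumptions~\ref{a:causal} and~\ref{a:tails}.
\begin{enumerate}[(a)]
\item Both $\mathcal E$ and $\hat{\mathcal E}$ have dimension at most $m\binom{r+m-1}{r}$. For almost every draw of the probes, $\mathcal E$ contains every $V\in\I_{r,m}$.
\item If $\hat e=e_0$, then for each such draw
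\[
\sup_{V\in\I_{r,m}}\|Q_{\hat{\mathcal E}}P_V\|_F=O_p(N^{-1/2}).
\]
The implied constant depends on the data law and the probes.
\item For $m\ge2$ and $d$ large enough, there are two laws on the unit ball for which the members of $\I_{r,m}$ span at least $\binom{r+m-2}{m-1}$ dimensions.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:span} gives the proof. For fixed $m$, the bounds in (a) and (c) both have order $r^{m-1}$. The case $m=1$ is the difference in mean embeddings. For $r=m=3$, at most $30$ weighted averages span a space that contains $V^\star$ up to sampling error, provided $V^\star\in\I_{3,3}$. This requires no optimization and holds whether or not $V^\star$ is point identified.

\begin{remark}
The proof of (a) applies to a single real form of degree $m$ and slice rank $r$. Counting only that degree shows that the real linear spaces of codimension $r$ on which it vanishes have an intersection of codimension at most $m\binom{r+m-2}{m-1}$.
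\end{remark}

\begin{remark}[Covariates]
To use the potential-outcome laws given a bounded covariate vector $X$, take $(X,Y)$ as the outcome and keep the subspaces that lie in the $Y$ coordinates. The upper bounds in both theorems apply to this enlarged outcome.
\end{remark}

\subsection{Heterogeneous effects and point identification}\label{sec:het}

The remaining results use normalized embeddings. They do not need Assumption~\ref{a:min}.

\begin{assumption}[Bounded outcomes]\label{a:ball}
Almost surely, $\|Y(0)\|\le1$ and $\|Y(1)\|\le1$.
\end{assumption}

\textbf{The residual contrast.}
Let $\Phi(y)=(y^{\otimes k}/\sqrt{k!})_{k\ge0}$, an element of the Hilbert space $\mathcal F=\bigoplus_{k\ge0}(\R^d)^{\otimes k}$. Then $\ip{\Phi(y)}{\Phi(y')}=\exp\ip{y}{y'}$. Let $\mathcal G$ consist of the scores $y\mapsto\ip{b}{\Phi(y)}$ with $\|b\|\le1$. The largest contrast left in this class after erasing $W$ is
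\[
R(W)=\sup_{g\in\mathcal G}\theta(g\circ Q_W)=\|\theta(\Phi\circ Q_W)\|.
\]
It is the value of a kernel MCF, and it vanishes exactly when $W$ is compatible.

\textbf{The heterogeneity margin.}
Suppose $r^\star\ge1$. For an integer $K\ge0$, define
\[
\gamma_K=\inf_{v,\,U}\ \sup_{g\in\mathcal G}\ \E\big[\ip{v}{\Delta}\,g\{Q_UY(0)\}\big],
\]
where $v$ ranges over unit vectors in $V^\star$, and $U$ over subspaces containing $V^\star$ with $\dim U\le r^\star+K$. The margin is nonincreasing in $K$. A positive margin says that the effect in each direction has a nonzero conditional mean given the preserved content, even after any $K$ directions of that content are hidden.

\begin{proposition}[Point identification]\label{prop:point}
Under Assumption~\ref{a:ball}, every subspace $W$ with $\dim W\le K$ satisfies
\[
R(W)\ge\gamma_K\,\|Q_WP_{V^\star}\|_F .
\]
In particular, if $r^\star\le r$ and $\gamma_r>0$, then $\I_r=\{V^\star\}$. Moreover, let $M_v=\E[\ip{v}{\Delta}ZZ^\top]$ with $Z=Q_{V^\star}Y(0)$, and let $s_1(M_v)\ge s_2(M_v)\ge\cdots$ be its singular values. Then
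\begin{equation}\label{eq:margin}
\gamma_K^2\ge\min_{v\in V^\star,\ \|v\|=1}\Big\{\ip{v}{\E\Delta}^2+\tfrac12\sum_{j>2K}s_j(M_v)^2\Big\}.
\end{equation}
\end{proposition}

Appendix~\ref{app:point} gives the proof. Variation in the effect, which can erase the mean difference, therefore helps identification when it involves many directions of content.

For a concrete case, suppose there are $rD$ equally likely visit types, divided into $r$ groups of size $D$. The types have orthogonal content vectors of length $1/2$. In group $i$, the tool moves attribute $i$ by $\pm1/2$, with a sign set by the visit type. The baseline attribute vector may depend on the type in any way, provided its length is at most $1/4$. The average effect may be zero. However, $M_v$ has singular values $|v_i|/(8rD)$, each repeated $D$ times, so \eqref{eq:margin} gives
\begin{equation}\label{eq:example}
\gamma_K\ge\frac1{16r\sqrt D}\qquad\text{for }K\le D/4 .
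\end{equation}

\subsection{Causal estimation of the effect subspace}\label{sec:est}

\textbf{The noise level.}
The sample enters our guarantees only through
\[
\varepsilon=\big\|\hat\theta\{\Phi(2\,\cdot)\}-\theta\{\Phi(2\,\cdot)\}\big\|.
\]
Suppose Assumption~\ref{a:ball} holds, and $\hat e$ is fitted on a separate sample and takes values in $[\eta,1-\eta]$. Appendix~\ref{app:erase} shows that, given $\hat e$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:noise}
\varepsilon\le\frac8\eta\left\{\frac{1+\sqrt{2\log(1/\alpha)}}{\sqrt N}+2\,\E|\hat e(X)-e_0(X)|\right\}.
\end{equation}

\textbf{The algorithm.}
For a subspace $W$, put $k^W_{ij}=\omega_i\omega_j\exp\ip{Q_WY_i}{Q_WY_j}$ and
\[
\hat R(W)^2=\sum_{i,j}k^W_{ij},\qquad \hat G_W=\sum_{i,j}k^W_{ij}\,Y_iY_j^\top .
\]
Minimizing $\hat R$ over subspaces is a nonconvex problem. Algorithm~\ref{alg} instead fits the kernel MCF, erases the direction in which its derivative has the largest kernel norm, and refits. It then prunes the erased directions and corrects those that remain.

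\begin{algorithm}[ht]
\caption{\textit{Estimating the effect subspace}}\label{alg}
\begin{algorithmic}[1]
\Require Weighted outcomes $(\omega_i,Y_i)$ and a tolerance $\tau$. Steps 2 and 3 also use a margin $\gamma$ and an iteration count $t$.
\State \emph{Erase.} Start from $W=\{0\}$. While $\hat R(W)>2\tau$, enlarge $W$ by a leading eigenvector of $Q_W\hat G_WQ_W$.
\State \emph{Prune.} Let $V_0$ be spanned by the eigenvectors of $P_W\hat G_WP_W$ with eigenvalue above $\gamma^2/4$.
\State \emph{Refine.} For linear $B:V_0\to V_0^\perp$, let $\hat\Psi(B)=\sum_i\omega_i\Phi(Q_{V_0}Y_i-BP_{V_0}Y_i)$. Let $\mathsf D$ be its derivative at $0$, with pseudoinverse $\mathsf D^+$. Starting from $B=0$, apply the update $B\leftarrow B-\mathsf D^+\hat\Psi(B)$ a total of $t$ times. Return $\hat V=\{x+Bx:x\in V_0\}$.
\end{algorithmic}
\end{algorithm}

Every inner product in $\mathcal F$ that the algorithm needs is a sum of values or derivatives of the kernel. It therefore runs in time polynomial in $N$, $d$, and $t$, with the usual costs for exponentials and eigendecompositions. It does not need to know $r^\star$.

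The first step has a guarantee that requires neither a margin nor point identification. Define
\[
K(r,\tau)=\Big\lceil4r\,\big\lceil\log_2(256r/\tau^2)\big\rceil\log(2/\tau)\Big\rceil .
\]

\begin{theorem}[Erasing the effect]\label{thm:erase}
Suppose Assumption~\ref{a:ball} holds, $0<\tau\le1/2$, and $\varepsilon\le\tau/2$. Suppose some subspace $V$ of dimension at most $r$ has $R(V)\le\tau/2$, as happens when $r^\star\le r$. Then Step~1 stops with
\[
\dim W\le K(r,\tau)\qquad\text{and}\qquad R(W)\le3\tau .
\]
\end{theorem}

Appendix~\ref{app:erase} gives the proof. With a known propensity score, \eqref{eq:noise} permits $\tau$ of order $N^{-1/2}$, so $O(r\log^2(rN))$ directions suffice. The theorem also covers effects that are only approximately of low rank. Its logarithmic factor cannot be replaced by a constant.

\begin{proposition}[Hardness of constant-factor erasure]\label{prop:hard}
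Fix $C,\kappa>0$. Suppose a randomized algorithm runs in time polynomial in its input size and, for every balanced randomized experiment satisfying Assumption~\ref{a:ball}, returns with probability at least $2/3$ a subspace $W$ with $\dim W\le Cr^\star$ and $R(W)\le CN^{-\kappa}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proposition}

Appendix~\ref{app:hard} gives the proof. Enough heterogeneity removes this obstacle as well.

\begin{theorem}[Recovering the effect subspace]\label{thm:recover}
There is a universal constant $c>0$ with the following property. Suppose Assumption~\ref{a:ball} holds and $r^\star\ge1$. Let $0<\gamma\le1$ and $\tau=c\gamma^3$, and suppose that $\gamma_K\ge\gamma$ for $K=K(r^\star,\tau)$. If $\varepsilon\le\tau/2$, then Algorithm~\ref{alg} returns a subspace with
\[
\dim\hat V=r^\star\qquad\text{and}\qquad
\|P_{\hat V}-P_{V^\star}\|_F\le\frac{12\,\varepsilon}{\gamma}+2^{-t}.
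\]
\end{theorem}

Appendix~\ref{app:recover} gives the proof. With a known propensity score and $t=\lceil\log_2N\rceil$, the error is $O\{1/(\eta\gamma\sqrt N)\}$ at any fixed confidence level, once $N$ exceeds a constant multiple of $\eta^{-2}\gamma^{-6}$. Here $K=O\{r^\star\log^2(2r^\star/\gamma)\}$. By \eqref{eq:example}, the example with visit types meets the margin condition as soon as $D$ exceeds a constant multiple of $r\log^2(2r)$.

\section{Discussion}\label{sec:disc}

The directions in which a treatment moves individual outcomes belong to a joint law that is never observed. For low-rank effects with light tails and no cancellation, the two marginal laws nevertheless confine them to a family of dimension at most $r(r-1)/2$. For bounded outcomes and sufficiently heterogeneous effects, they determine these directions, and repeated use of a kernel MCF finds them in polynomial time.

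The results have limits. The effect subspace is linear in a chosen representation, so an attribute encoded nonlinearly may occupy many directions. The rate in Theorem~\ref{thm:span}(b) is not uniform over data laws. Theorem~\ref{thm:erase} controls contrasts in the kernel class, not total variation, and its subspace need not contain $V^\star$. Point identification needs a positive margin at $K=r$, whereas our polynomial-time guarantee needs one at a $K$ that is larger by a squared logarithm. Finally, the work is theoretical, and the rank of real interventions in real embeddings remains an empirical question.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\noindent For subspaces $W\subseteq U$, we write $U\ominus W=U\cap W^\perp$. The norm $\|\cdot\|_F$ is the Frobenius, or Hilbert--Schmidt, norm.

\section{Proof of Proposition~\ref{prop:set}: The identified set}\label{app:set}
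\begin{proof}
Given (i), draw $Z$ from the common law of $Q_VY(0)$ and $Q_VY(1)$. Then draw each $Y(a)$ from its conditional law given $Q_VY(a)=Z$. This coupling has $Q_V\Delta=0$, which proves (ii). Given (ii), $\ip u{Y(1)}=\ip u{Y(0)}$ in that coupling for all $u\in V^\perp$, which proves (iii). Given (iii), these two variables have equal moments for each $u\in V^\perp$. By Assumption~\ref{a:tails} they have equal laws, and the Cram\'er--Wold theorem gives (i).

Assumption~\ref{a:min} states that $V^\star\in\I_r$. Conversely, take $V\in\I_r$. The effect subspace of the coupling in (ii) is compatible and contained in $V$, so it equals $V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}: Dimension of the identified set}\label{app:dim}

We use three standard facts \citep[see][Chapters 2--4]{vdd}. A set defined by a first-order formula in polynomial equations and inequalities is semialgebraic. If a semialgebraic map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$. Finally, a semialgebraic set covered by countably many semialgebraic sets of dimension at most $a$ has dimension at most $a$; this follows from Baire's theorem on a cell of top dimension.

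\begin{lemma}\label{lem:max}
Let $\Z\subseteq\R^d$ be the common zero set of a family of homogeneous polynomials. Let $\mathcal M_r$ be the set of linear subspaces of codimension $r$ that are maximal among the linear subspaces contained in $\Z$. Then $\mathcal M_r$ is semialgebraic and $\dim\mathcal M_r\le\binom r2$.
\end{lemma}

\begin{proof}
By Hilbert's basis theorem, finitely many polynomials define $\Z$. Containment and maximality are first-order conditions, so $\mathcal M_r$ is semialgebraic. We induct on $r$, for all $d$ and $\Z$ at once. If $r=0$ or $r=d$, then $\mathcal M_r$ has at most one point. So let $1\le r<d$ and $\mathcal M_r\neq\emptyset$. Then $\Z\ne\R^d$, and we fix a nonzero homogeneous polynomial $p$ that vanishes on $\Z$.

\emph{A countable cover.} Let $q$ be a partial derivative of $p$ of any order, including order zero. Let $L$ be an $(r+1)$-dimensional subspace with a rational basis. Define $\mathcal M(q,L)$ as the set of $\Lambda\in\mathcal M_r$ such that
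\[
q|_\Lambda=0,\qquad L\cap\Lambda=\R u\ \text{for some }u\ne0,\qquad \nabla q(u)\ne0 .
\]
These sets are semialgebraic, and there are countably many of them.

They cover $\mathcal M_r$. Indeed, given $\Lambda\in\mathcal M_r$, let $j$ be the least order of a partial derivative of $p$ that does not vanish identically on $\Lambda$. It exists because some derivative of $p$ is a nonzero constant, and $j\ge1$. Hence some derivative $q$ of order $j-1$ vanishes on $\Lambda$ and has $\nabla q(u)\ne0$ at a nonzero $u\in\Lambda$. The space $L=\Lambda^\perp\oplus\R u$ satisfies the last two displayed conditions. It is transverse to $\Lambda$, so these conditions persist under small perturbations of $L$. We may therefore take $L$ rational.

\emph{The image.} Fix a nonempty $\mathcal M(q,L)$, and map each member $\Lambda$ to the line $L\cap\Lambda=\R u$. Since $q$ vanishes on $\Lambda$, we have $\nabla q(u)\perp\Lambda$. A dimension count gives $L+\Lambda=\R^d$, so the nonzero vector $\nabla q(u)$ is not orthogonal to $L$. Thus $q$ is not identically zero on $L$. The image lies in the zero set of $q$ in the $r$-dimensional projective space of $L$, so it has dimension at most $r-1$.

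\emph{The fibers.} By homogeneity, the hyperplane $H=\nabla q(u)^\perp$ depends only on the line $\R u$. Every $\Lambda$ in the fiber over this line lies in $H$, has codimension $r-1$ in $H$, and is maximal in $\Z\cap H$. By induction, the fiber has dimension at most $\binom{r-1}2$.

It follows that $\dim\mathcal M(q,L)\le r-1+\binom{r-1}2=\binom r2$, and the same bound holds for $\mathcal M_r$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\Z$ be the common zero set of the $p_k$. By Proposition~\ref{prop:set}, the map $V\mapsto V^\perp$ identifies $\I_r$ with $\mathcal M_0\cup\dots\cup\mathcal M_r$. Lemma~\ref{lem:max} gives the bound. If $\E\Delta\ne0$, then $\Z$ lies in the hyperplane $\{p_1=0\}$, and applying the lemma there proves Remark~\ref{rem:mean}.

For sharpness, write $u=(u_1,u_2,u_3)\in\R^r\times\R^r\times\R^{d-2r}$ and take
\[
Y(0)\sim\mathcal N(0,I_d),\qquad
Y(1)\sim\mathcal N\big(0,\ \mathrm{diag}(\tfrac32I_r,\tfrac12I_r,I_{d-2r})\big).
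\]
Then $\Z=\{u:\|u_1\|=\|u_2\|\}$. This set meets the $r$-dimensional space $\{u_2=0,\ u_3=0\}$ only at the origin, so every linear subspace of $\Z$ has codimension at least $r$. For each orthogonal $r\times r$ matrix $O$, the space $\{u:u_2=Ou_1\}$ lies in $\Z$ and has codimension $r$, so it is maximal. These spaces are distinct, and the orthogonal group has dimension $\binom r2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:span}: The probe span}\label{app:span}
\begin{proof}
\textbf{Part (a).} Counting the cases $\ell=0$ and $\ell\ge1$ in \eqref{eq:probe} gives
\[
|\mathcal H|\le\binom{r+m-1}{r}+r\binom{r+m-1}{r+1}\le m\binom{r+m-1}{r}.
\]
Let $L_0=\spn(\xi_1,\dots,\xi_r)$ and $L_j=L_0+\R\zeta_j$. The gradient $\nabla p_k(u)$ is the contrast of $y\mapsto k\,y\ip uy^{k-1}$. Expanding the power shows that
\begin{equation}\label{eq:grad}
\nabla p_k(u)\in\mathcal E\qquad\text{for all }k\le m,\ j\le r,\ u\in L_j .
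\end{equation}

Fix $V\in\I_{r,m}$ and put $\Lambda=V^\perp$. Almost surely $P_VL_0=V$. Hence there is a linear map $\sigma:V\to L_0$, depending only on the $\xi_i$, with $P_V\sigma(v)=v$. Set
\[
\lambda_j=\zeta_j-\sigma(P_V\zeta_j)\in L_j\cap\Lambda .
\]
The map $I-\sigma P_V$ is a projection onto $\Lambda$. Given the $\xi_i$, the $\lambda_j$ are therefore independent nondegenerate Gaussian vectors in $\Lambda$.

Let $V_1\subsetneq V$ be a nonrandom subspace that lies in $\mathcal E$ almost surely. We construct a strictly larger nonrandom subspace of $V$ with the same property. Starting from $\{0\}$ and repeating then proves that $V\subseteq\mathcal E$ almost surely.

Put $U=V\ominus V_1$ and $H=V_1^\perp=\Lambda\oplus U$. By visibility, some $p=p_k$ with $k\le m$ is not identically zero on $H$. Expand it as
\[
p(\lambda+x)=\sum_{i\ge s}a_i(\lambda,x),\qquad\lambda\in\Lambda,\ x\in U,
\]
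where $a_i$ is homogeneous of degree $i$ in $x$ and $a_s\ne0$. Since $p$ vanishes on $\Lambda$, we have $s\ge1$. Consequently, the nonrandom space
\[
U_1=\spn\{\nabla_xa_s(\lambda,x):\lambda\in\Lambda,\ x\in U\}\subseteq U
\]
is nonzero.

Take $x\in U$, and write $\sigma(x)=x+\lambda'$ with $\lambda'\in\Lambda$. For real $t$, the point
\[
u_t=\lambda_j+t\sigma(x)=(\lambda_j+t\lambda')+tx
\]
belongs to $L_j\cap H$. By \eqref{eq:grad} and $V_1\subseteq\mathcal E$, the vector $P_H\nabla p(u_t)$ belongs to $\mathcal E$. As $t\to0$, its component in $\Lambda$ is $O(t^s)$, and its component in $U$ is $t^{s-1}\nabla_xa_s(\lambda_j,x)+O(t^s)$. Divide by $t^{s-1}$ and let $t\to0$. Since $\mathcal E$ is closed,
\begin{equation}\label{eq:lead}
\nabla_xa_s(\lambda_j,x)\in\mathcal E\qquad\text{for all }x\in U,\ j\le r .
\end{equation}

The vectors in \eqref{eq:lead} span $U_1$ almost surely. To see this, suppose those from $\lambda_1,\dots,\lambda_{j-1}$ span a proper subspace $U'$ of $U_1$. The set of $\lambda$ with $\nabla_xa_s(\lambda,x)\in U'$ for all $x$ is then a proper algebraic subset of $\Lambda$, which $\lambda_j$ avoids almost surely. Each new $\lambda_j$ thus increases the dimension until $U_1$ is reached, and $\dim U_1\le r$. So $V_1\oplus U_1\subseteq\mathcal E$ almost surely, as required.

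Finally, the span $\mathcal S$ of all members of $\I_{r,m}$ is already spanned by finitely many of them. Hence $\mathcal S\subseteq\mathcal E$ almost surely.

\textbf{Part (b).} Fix such probes. Each vector $v$ in an orthonormal basis of $\mathcal S$ can be written as $\sum_hc_h\theta(h)$, with coefficients that do not depend on the sample. Therefore
\[
\|Q_{\hat{\mathcal E}}v\|\le\sum_h|c_h|\,\|\hat\theta(h)-\theta(h)\|.
\]
By Assumptions~\ref{a:causal} and~\ref{a:tails}, each $\hat\theta(h)$ is an unbiased sample mean with finite variance. The right side is thus $O_p(N^{-1/2})$. The claim follows from $\|Q_{\hat{\mathcal E}}P_V\|_F\le\|Q_{\hat{\mathcal E}}P_{\mathcal S}\|_F$.

\textbf{Part (c).} Use coordinates $x_1,\dots,x_{r+m-2}$, together with one coordinate $z_S$ for each $(m-1)$-element subset $S$ of $\{1,\dots,r+m-2\}$. Write $x^S=\prod_{i\in S}x_i$ and set
\[
p=\sum_Sz_S\,x^S .
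\]
Let $\chi$ be the uniform density on the unit ball, and let $\varphi$ be a smooth density supported in its interior. Give $Y(0)$ the density $\chi$ and $Y(1)$ the density $\chi+\kappa\,p(-\partial)\varphi$, with $\kappa>0$ small. Integration by parts shows that the moment generating functions differ by $\kappa\,p(u)\int\exp\ip uy\,\varphi(y)\,dy$. Thus every $p_k$ is divisible by $p$, and $p_m=\kappa\,m!\,p$.

Let $V_S$ be spanned by the $z_S$ axis and the $r-1$ axes $x_i$ with $i\notin S$. Then $p$ vanishes on $V_S^\perp$, so $V_S$ is compatible. On $V_S^\perp$,
\[
\frac{\partial p}{\partial z_S}=x^S,\qquad
\frac{\partial p}{\partial x_i}=\sum_{j\in S}z_{(S\setminus\{j\})\cup\{i\}}\,x^{S\setminus\{j\}}\quad(i\notin S).
\]
These $r$ polynomials are nonzero and share no monomial, so they are linearly independent. If $p$ vanished on $V_S^\perp+\R v$ for a nonzero $v\in V_S$, then $\partial_vp$ would vanish on $V_S^\perp$, a contradiction. Hence $V_S\in\I_{r,m}$. The span of the $V_S$ contains all $\binom{r+m-2}{m-1}$ axes $z_S$.
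\end{proof}

\section{Proof of Proposition~\ref{prop:point}: Point identification}\label{app:point}

Let $P,Q$ be orthogonal projections with $PQ=0$. For every finite signed measure $\nu$ on the unit ball,
\begin{equation}\label{eq:kernel}
\Big\|\int\Phi\{(P+Q)y\}\,d\nu\Big\|\ \ge\ \Big\|\int\Phi(Qy)\otimes Py\,d\nu\Big\|_F .
\end{equation}
Indeed, the difference of the squares is the double integral of $\exp\ip{Qy}{Qy'}\,\{\exp\ip{Py}{Py'}-\ip{Py}{Py'}\}$. This is a product of positive semidefinite kernels.

For a subspace $U$, define $J_U:\R^d\to\mathcal F$ by letting $J_Uw$ be the contrast of $y\mapsto\ip wy\,\Phi(Q_Uy)$. If $U\supseteq V^\star$, then $Q_UY(1)=Q_UY(0)$, so $J_Uw=\E[\ip w\Delta\,\Phi\{Q_UY(0)\}]$. If also $\dim U\le r^\star+K$, then
\begin{equation}\label{eq:J}
J_U=J_UP_{V^\star},\qquad\|J_Uw\|\ge\gamma_K\|P_{V^\star}w\|\quad\text{for all }w.
\end{equation}

\begin{proof}[Proof of the proposition]
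Take $U=V^\star+W$, $Q=Q_U$, and $P=P_{U\ominus W}$, so that $P+Q=Q_W$. Apply \eqref{eq:kernel} to the difference of the potential-outcome laws, and then apply \eqref{eq:J}. Since $P_{V^\star}Q=0$,
\[
R(W)\ge\|J_UP\|_F\ge\gamma_K\|P_{V^\star}P\|_F=\gamma_K\|P_{V^\star}Q_W\|_F .
\]
If $\gamma_r>0$, every compatible subspace of dimension at most $r$ therefore contains $V^\star$. As $V^\star$ is compatible, $\I_r=\{V^\star\}$.

For \eqref{eq:margin}, keep only the tensor degrees zero and two:
\[
\|J_Uv\|^2\ge\ip v{\E\Delta}^2+\tfrac12\|Q_UM_vQ_U\|_F^2 .
\]
The matrix $M_v$ is supported on $(V^\star)^\perp$, where $Q_U$ removes at most $K$ dimensions. Hence $M_v-Q_UM_vQ_U$ has rank at most $2K$. The Eckart--Young theorem gives $\|Q_UM_vQ_U\|_F^2\ge\sum_{j>2K}s_j(M_v)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:erase}: Erasing the effect}\label{app:erase}

For a matrix $M$, let $\Gamma(M)$ act as $M^{\otimes k}$ on the $k$th summand of $\mathcal F$, so that $\Gamma(M)\Phi(y)=\Phi(My)$. Put $T=\theta(\Phi)$ and $\hat T=\hat\theta(\Phi)$. Then
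\[
R(W)=\|\Gamma(Q_W)T\|,\qquad\hat R(W)=\|\Gamma(Q_W)\hat T\|,\qquad\varepsilon=\|\Gamma(2I)(\hat T-T)\|.
\]
Each $\Gamma(Q_W)$ is an orthogonal projection. Hence $R$ is nonincreasing in $W$, and $|\hat R(W)-R(W)|\le\varepsilon$ for all $W$. On the unit ball, $\|\Phi(y)\|\le\exp(1/2)$ and $\|\Phi(2y)\|\le\exp(2)<8$. When $\varepsilon\le1/4$, it follows that
\begin{equation}\label{eq:size}
\|\hat T\|\le4,\qquad\|\Gamma(2I)T\|\le16,\qquad\|\Gamma(2I)\hat T\|\le16 .
\end{equation}

We first verify \eqref{eq:noise}. The vectors $N\omega_i\Phi(2Y_i)$ are independent with norm at most $b=8/\eta$. The distance from their average to its mean has expectation at most $b/\sqrt N$. By McDiarmid's inequality, it exceeds its expectation by more than $b\sqrt{2\log(1/\alpha)/N}$ with probability at most $\alpha$. By Assumption~\ref{a:causal}, each arm contributes a bias of norm at most $b\,\E|\hat e(X)-e_0(X)|$.

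\begin{proof}[Proof of the theorem]
For a subspace $U$, let $\mathsf N_U$ act on tensors of degree $k$ as the sum of $k$ commuting projections, the $i$th of which applies $P_U$ in position $i$. Its eigenvalues lie in $\{0,\dots,k\}$, and its kernel is the range of $Q_U^{\otimes k}$. In degree $k$, therefore,
\begin{equation}\label{eq:number}
I-Q_U^{\otimes k}\ \preceq\ \mathsf N_U\ \preceq\ k\,(I-Q_U^{\otimes k}).
\end{equation}

Consider a round that starts from $W$. Let $S=\Gamma(Q_W)\hat T$ have components $S_k$ and norm $\rho>2\tau$. Since $\ip{\Phi(y)}{\mathsf N_U\Phi(y')}=\ip y{P_Uy'}\exp\ip y{y'}$,
\[
\ip S{\mathsf N_US}=\operatorname{tr}(P_UQ_W\hat G_WQ_W).
\]
Choose $U=(V+W)\ominus W$, which has dimension at most $r$. We have
\[
\|\Gamma(Q_U)S\|=\hat R(V+W)\le R(V)+\varepsilon\le\tau .
\]
By the lower bound in \eqref{eq:number}, the trace is at least $\rho^2-\tau^2\ge3\rho^2/4$. A leading unit eigenvector $w$ of $Q_W\hat G_WQ_W$ thus has eigenvalue
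\[
\ip S{\mathsf N_{\R w}S}\ge\frac{3\rho^2}{4r}.
\]
This eigenvalue is positive, so $w\perp W$.

Let $\rho'=\hat R(W+\R w)=\|\Gamma(Q_{\R w})S\|$ and $m=\lceil\log_2(256r/\tau^2)\rceil$. The upper bound in \eqref{eq:number} gives
\[
\ip S{\mathsf N_{\R w}S}\le m(\rho^2-\rho'^2)+\sum_{k>m}k\|S_k\|^2 .
\]
For $k>m$ we have $k\le2^{-m}4^k$. By \eqref{eq:size}, the last sum is at most $256\cdot2^{-m}\le\tau^2/r\le\rho^2/(4r)$. Combining the two bounds yields
\[
\rho'^2\le\Big(1-\frac1{2rm}\Big)\rho^2 .
\]
Initially $\rho^2\le16$. The loop therefore stops after at most $\lceil2rm\log(4/\tau^2)\rceil=K(r,\tau)$ rounds. At that point $R(W)\le2\tau+\varepsilon\le3\tau$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}: Hardness of constant-factor erasure}\label{app:hard}
\begin{proof}
For each fixed $k\ge3$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within any constant factor smaller than $k-1$ \citep{dgkr}. Fix $k\ge3$ with $k-1>2C$. Take such a hypergraph on $\{1,\dots,d\}$, with $M$ edges and minimum cover size $s$. Let $b_1,\dots,b_d$ be the standard basis.

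To sample $Y(a)$, draw a uniform edge $F$. Then draw a uniform subset $S\subseteq F$, subject to $|F\setminus S|$ being even if $a=1$ and odd if $a=0$. Return $k^{-1}\sum_{i\in S}\pm b_i$ with independent fair signs. These outcomes lie in the unit ball, and their moment generating functions differ by
\[
f(u)=\frac{2^{1-k}}M\sum_F\prod_{i\in F}\{\cosh(u_i/k)-1\}.
\]
The function $f$ vanishes when the coordinates in a vertex cover are zero. By Proposition~\ref{prop:set}, the potential outcomes can be coupled so that $r^\star\le s$. The coupling does not affect the observed data.

Given $W$, let $D=\{i:\|P_Wb_i\|^2>1/2\}$. Then $|D|\le2\dim W$. Suppose an edge $F$ misses $D$. Choose signs $\epsilon_i$ that maximize the norm of $u=Q_W\sum_{i\in F}\epsilon_ib_i$. Flipping one sign cannot increase this norm, so $\epsilon_iu_i\ge\|Q_Wb_i\|^2\ge1/2$ for every $i\in F$. Also $u\in W^\perp$ and $\|u\|^2\le k$. All terms of $f$ are nonnegative, so
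\[
\frac{2^{1-k}}{M\,(8k^2)^k}\le f(u)=\ip{\Phi(u)}{\Gamma(Q_W)T}\le\exp(k/2)\,R(W).
\]
Thus $D$ is a vertex cover whenever $R(W)<c_k/M$, where $c_k>0$ depends only on $k$. Simulate the experiment with $N$ polynomial in $M$ and large enough that $CN^{-\kappa}<c_k/M$. With probability at least $2/3$, the algorithm then yields a cover of size at most $2Cs$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:recover}: Recovering the effect subspace}\label{app:recover}
\begin{proof}
Write $P_\star,Q_\star$ for the projections of $V^\star$, and $P_0,Q_0$ for those of $V_0$. The letters $C$ and $C_1$ denote universal constants that do not depend on $c$, and we take $c$ small relative to them. For subspaces $U,U'$ of equal dimension, we use the identity $\|P_U-P_{U'}\|_F=\sqrt2\,\|Q_UP_{U'}\|_F$.

\textbf{Step 1.} Theorem~\ref{thm:erase} and Proposition~\ref{prop:point} give $\dim W\le K$ and
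\[
\delta:=\|Q_WP_\star\|_F\le3\tau/\gamma<1 .
\]

\textbf{Step 2.} Since $\delta<1$, the map $P_W$ is injective on $V^\star$. The space $W$ is the orthogonal sum of $P_WV^\star$ and $W\cap(V^\star)^\perp$. Let $W'=V^\star\oplus\{W\cap(V^\star)^\perp\}$. Then $W'\supseteq V^\star$, $\dim W'=\dim W$, and $\|P_W-P_{W'}\|_F=\sqrt2\,\delta$.

Define $\hat Jw=\sum_i\omega_i\ip w{P_WY_i}\,\Phi(Q_WY_i)$, so that $\hat J^*\hat J=P_W\hat G_WP_W$. Apply \eqref{eq:kernel} with $(P,Q)=(P_W,Q_W)$ to the signed measure that represents $\hat\theta-\theta$. This gives $\|\hat J-J_WP_W\|_F\le\varepsilon$. Since $\Phi$ is bounded and Lipschitz on the unit ball, also $\|J_WP_W-J_{W'}P_{W'}\|_F\le C\delta$. By \eqref{eq:J}, $J_{W'}P_{W'}=J_{W'}$. Hence
\[
\|\hat J-J_{W'}\|_F\le C\tau/\gamma<\gamma/2 .
\]
Again by \eqref{eq:J}, $J_{W'}$ vanishes on $(V^\star)^\perp$ and has $r^\star$ singular values of size at least $\gamma$. By Weyl's inequality, exactly $r^\star$ singular values of $\hat J$ exceed $\gamma/2$. So $\dim V_0=r^\star$. Because $\hat J^*\hat J\succeq(\gamma^2/4)P_0$,
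\[
\frac\gamma2\,\|P_0Q_\star\|_F\le\|\hat JQ_\star\|_F=\|(\hat J-J_{W'})Q_\star\|_F\le C\tau/\gamma .
\]
It follows that $V^\star$ is the graph of a linear map $B^\star:V_0\to V_0^\perp$ with $\|B^\star\|_F\le\beta:=C_1c\gamma$. We may assume $C_1\ge4$ and $\beta\le1/2$.

\textbf{Step 3.} Let $\pi_B=Q_0-BP_0$, whose kernel is the graph $V_B$ of $B$. Put $\Psi(B)=\Gamma(\pi_B)T$, and note that $\hat\Psi(B)=\Gamma(\pi_B)\hat T$. Consider $B$ with $\|B\|_F\le1$. The nonzero singular values of $\pi_B$ then lie in $[1,\sqrt2]$.

The first two derivatives of $B\mapsto\pi_B^{\otimes k}$ have norm at most $k^22^{k/2}\le C2^k$. By \eqref{eq:size}, the second derivatives of $\Psi$ and $\hat\Psi$ are bounded by $C$. Likewise, $\hat\Psi-\Psi$ is bounded by $\varepsilon$, and its derivative by $C\varepsilon$.

For $x\in V_0$ we have $\pi_B(x+B^\star x)=(B^\star-B)x$. Together with the singular value bounds, this gives
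\begin{equation}\label{eq:graph}
\tfrac12\|B-B^\star\|_F\le\|Q_{V_B}P_\star\|_F\le\|B-B^\star\|_F .
\end{equation}
Also $\pi_B^\top\pi_B\succeq Q_{V_B}$, and tensor powers preserve this order. Since $\dim V_B=r^\star\le K$, Proposition~\ref{prop:point} yields
\[
\|\Psi(B)\|\ge R(V_B)\ge\frac\gamma2\,\|B-B^\star\|_F .
\]
As $\Psi(B^\star)=0$, the derivative of $\Psi$ at $B^\star$ has least singular value at least $\gamma/2$. It differs from $\mathsf D$ by at most $C(\beta+\varepsilon)\le\gamma/4$. Hence $\mathsf D^+\mathsf D=I$ and $\|\mathsf D^+\|\le4/\gamma$.

Suppose $\|B-B^\star\|_F\le\beta$, as holds at the start, and let $B'=B-\mathsf D^+\hat\Psi(B)$. Then
\[
B'-B^\star=-\mathsf D^+\big\{\hat\Psi(B)-\hat\Psi(B^\star)-\mathsf D(B-B^\star)\big\}-\mathsf D^+\hat\Psi(B^\star).
\]
The expression in braces has norm at most $C\beta\|B-B^\star\|_F\le(\gamma/8)\|B-B^\star\|_F$, and $\|\hat\Psi(B^\star)\|\le\varepsilon$. Therefore
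\[
\|B'-B^\star\|_F\le\tfrac12\|B-B^\star\|_F+4\varepsilon/\gamma .
\]
Since $8\varepsilon/\gamma\le4c\gamma^2\le\beta$, all iterates stay within $\beta$ of $B^\star$. After $t$ updates, $\|B-B^\star\|_F\le2^{-t}\beta+8\varepsilon/\gamma$. By \eqref{eq:graph},
\[
\|P_{\hat V}-P_\star\|_F\le\sqrt2\,\|B-B^\star\|_F\le2^{-t}+12\varepsilon/\gamma .\qedhere
\]
\end{proof}

\end{document}
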